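# Topological lower bounds for Lagrangian neural solvers of the stirred planar Keller–Segel system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeepLagrangian method of Feng, Ng and Zhang represents a Keller–Segel (KS) solution by a time-dependent invertible network, trains it with a Lagrangian loss, and restarts it on successive time windows. We show that its cost can be forced by the topology of the particle paths, even when the density is simple. The advection is a time-periodic planar flow that carries one disc around two fixed discs.

Suppose first that the flow makes $A$ periods per unit time and that the initial density gives mass to all three discs. For every total mass, a bounded loss on a fixed time interval, with a small total jump between windows, requires spline networks of total size at least $cA$. With KRnets of fixed size it requires at least $cA$ windows.

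Next we consider an explicit periodic solution with a confining drift. For every mass $M<8\pi$, making the time averages of the loss and the squared $L^1$ error smaller than a fixed constant requires total spline size at least $cT$. This assumes mild integrability and a bounded Kullback–Leibler (KL) error at the start of each window.

Both orders are attained in examples. The long-time inequality fails at $M=8\pi$, where a flow can contract into a nearly stationary aggregate and untangle itself at bounded cost.

## 1. Introduction

Cells that follow a chemical they secrete tend to aggregate, and a surrounding fluid can counteract this [2]. Consider the plane, with unit motility and sensitivity and total mass $M$. The cell density, normalized to a probability density $\rho$, satisfies

$$
\partial_t\rho+\nabla\cdot(\rho v)=\Delta\rho-\nabla\cdot(\rho\,b[\rho]),\qquad b[\rho]=-M\nabla\mathcal K*\rho,\qquad \mathcal K(x)=\frac{\log|x|}{2\pi},\tag{1.1}
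$$

where $v$ is a given advection field.

Several neural methods solve such equations by matching particle velocities [3, 4, 5]. The DeepLagrangian method [1] parameterizes the flow map itself by an invertible network, the KRnet. Its authors report that it outperforms Eulerian residual methods, and they train one network over a range of advection amplitudes. They also observe that a single network fails on longer intervals, remedy this by time marching, and propose adaptive windows as a further improvement. We ask how far these features can be pushed.

Lower bounds on network size by counting oscillations were developed by Telgarsky [6]. Bu, Zhang and Luo [7] relate size to the topological entropy of interval maps. Their argument needs uniform approximation, and they raise the question of integral errors. Koehler, Mehta and Risteski [8] prove depth bounds for normalizing flows with complicated target densities. In our problem the density can be stationary, and the loss measures only a mean square velocity error.

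The topological tools come from fluid mechanics and group theory. Boyland, Aref and Stremler [9] showed that three suitably moving rods force exponential stretching; see also [10]. Averaging a quasimorphism over braids of trajectories is due to Gambaudo and Ghys [11], and bounding braid length by kinetic energy goes back to Gambaudo and Lagrange [12]. The closest work is that of Brandenbursky and Marcinkowski [13], who bound topological entropy from below by such averages. Making the region between the rods light is an idea from [13, 14]. For recent stability results on entropy, see [15].

Those averaging arguments concern area-preserving maps. A network may compress mass arbitrarily, and its loss contains the score and the singular attraction of its own density. Controlling these terms is the main analytical task here, and it is where the mass $8\pi$ enters.

Our contributions are the following.

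- **Strong stirring, any mass.** If the initial density gives mass to three stirring discs and the total jump between windows is small, the total complexity of the networks is at least $cA\min\{T,(1+\mathcal L)^{-1}\}$, where $\mathcal L$ is the loss (Theorem 4.4). The weights, priors and windows are arbitrary.
- **Long times, subcritical mass.** For an explicit periodic solution with $M<8\pi$, the sum of loss, error and complexity grows at least linearly in time, for all flows satisfying an integrability condition (Theorem 4.5). For small $M$ only the initial error is needed in this sum.
- **Matching examples.** For a particular stirring field, spline coupling networks of size $O(1+AT)$ have zero loss (Proposition 5.1).
- **Failure at the critical mass.** For $M=8\pi$, there are time-periodic flows whose time-averaged loss and error are arbitrarily small (Theorem 5.2).

Section 2 sets up the problem. Section 3 relates networks to braids, and Section 4 proves the lower bounds. Section 5 gives the two constructions, and Section 6 lists what remains open.

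## 2. Lagrangian framework

A *flow* on $[t_0,t_1]$ consists of a positive $C^1$ probability density $p_z$ and diffeomorphisms $\Phi_t$ of $\mathbb R^2$ that are jointly $C^2$ in $(z,t)$. Its density is $\rho=(\Phi_t)_\#p_z$, and its velocity is $w=\partial_t\Phi_t\circ\Phi_t^{-1}$. A random trajectory is $X(t)=\Phi_t(z)$ with $z\sim p_z$. The Lagrangian loss of [1] is

$$
\mathcal L=\int_{t_0}^{t_1}\ell(t)\,dt,\qquad \ell(t)=\int\rho|\epsilon|^2,\qquad \epsilon=w-v+\nabla\log\rho-b[\rho].\tag{2.1}
$$

A *marching solution* on $[0,T]$ is a partition $0=t_0<\dots<t_N=T$ together with a flow $\Phi^k$, of density $\rho^k$, on each window $[t_{k-1},t_k]$. Its loss is the sum over the windows. Its total jump is

$$
J=\|\rho^1(0)-\rho_{\rm in}\|_1+\sum_{k=1}^{N-1}\|\rho^{k+1}(t_k)-\rho^k(t_k)\|_1,
$$

where $\rho_{\rm in}$ is the initial density. The algorithm of [1] penalizes each jump by a KL divergence, which bounds the corresponding term through Pinsker's inequality.

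A flow is *tame* if

$$
\sup_t\int\rho\,\big(|x|^2+|w|^2+|\nabla\log\rho|^2+\log^2\rho\big)<\infty .
$$

The KRnets of [1], with Gaussian or Gaussian mixture priors, are tame. Indeed, their layers and inverse layers have linear growth, polynomially bounded derivatives, and Jacobians between positive constants.

**Stirring fields.** Put $r=1/20$, $a_1=(-\frac12,0)$ and $a_3=(\frac12,0)$. Let $a_2(s)$ be a $1$-periodic path with $a_2(0)=0$ such that the discs $D_i(s)=B(a_i(s),r)$ have disjoint closures. In each period $a_2$ circles one fixed disc twice and the other once in the opposite sense. Precisely, the three centers trace the braid

$$
\beta_0=\sigma_1^4\sigma_2^{-2},
$$

where $\sigma_1,\sigma_2$ are the standard generators of the braid group $B_3$.

A *stirring field* is a $C^2$, $1$-periodic, divergence-free field $u(x,s)$, supported in a fixed ball, with $u=a_i'(s)$ on $D_i(s)$. We write $\Lambda$ for its Lipschitz constant in $x$. The advection is

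$$
v(x,t)=A\,u(x,At)+v_0(x,At),\tag{2.2}
$$

where $A>0$ and $|v_0|\le V$ on the discs. The choice $v_0=0$ is allowed.

**A periodic solution.** Let $\gamma=\pi^{-1}e^{-|x|^2}$ and $0<\kappa\le1$. Choose a smooth positive function $\gamma_\kappa$ of integral $\kappa$ that is constant on a ball containing the support of $u$ and equals $\gamma$ outside a larger ball. Let $\omega$ be a smooth probability density supported in $B(0,r/2)$, and set

$$
\rho_*(x,s)=\gamma_\kappa(x)+\frac{1-\kappa}{3}\sum_{i=1}^3\omega(x-a_i(s)),\qquad v_0=\nabla\log\rho_*-b[\rho_*].\tag{2.3}
$$

Then $\partial_s\rho_*+\nabla\cdot(\rho_*u)=0$. Hence $\rho_*(x,At)$ solves (1.1) for every $M$ and $A$, and the flow of $Au(x,At)$ with prior $\rho_*(\cdot,0)$ has zero loss. This $v_0$ equals $-2x$ plus a bounded field. It is a confining drift and is not divergence-free.

## 3. Methodology

### 3.1. The degree of a network

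For a homeomorphism $\Phi$ of the plane, let $\deg\Phi$ be the supremum, over pairs of lines $l,l'$, of the number of connected components of $\Phi(l)\cap l'$. Note that $\deg\Phi=\deg\Phi^{-1}$. The *complexity* of a marching solution is

$$
\mathcal C=\sum_{k=1}^N\Big(1+\sup_{t\in[t_{k-1},t_k]}\log\deg\Phi^k_t\Big).
$$

A *network of size* $P\ge1$ is a sequence of $P$ gates. Each gate either multiplies two affine combinations of the inputs and earlier gates, or applies an activation to one such combination. The outputs are affine combinations of the same kind.

Fix $p\ge2$. A *spline network* uses activations with at most $p$ polynomial pieces, each of degree at most $p$. A *logistic network* may also use $1/(1+e^{-y})$. This class contains the tanh and Swish KRnets of [1], with $P$ proportional to the number of neurons. The weights may depend arbitrarily on $t$ and $A$.

**Lemma 3.1.** *Suppose $\Phi$ or $\Phi^{-1}$ is a network of size $P$. Then $\log\deg\Phi\le C_pP$ for a spline network, and $\log\deg\Phi\le C_pP^2$ for a logistic network.*

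*Proof.* Restrict the network to a line, and compose it with an affine function that defines the other line. We count the components of the zero set of this scalar output.

Replace every spline activation by one of its polynomial pieces, which can be done in at most $p^P$ ways. For each choice, collect the output and the differences between each spline argument and its knots. Discard the functions that vanish identically. At most $p^P(pP+1)$ analytic functions remain. Let $n$ be their total number of zeros.

On an interval free of these zeros, induction over the gates shows that each spline uses a single piece. The true output therefore vanishes there everywhere or nowhere. So its zero set has at most $2n+1$ components.

For a spline network, each collected function is a polynomial of degree at most $p^P$. This gives the first bound.

For a logistic network, each is a polynomial of degree at most $p^P$ in the line parameter and the logistic gates. These gates form a Pfaffian chain of order at most $P$ and degree at most $2Pp^P$. By Khovanskii's bound [16, §3], the zero set in $\mathbb R$ of a polynomial of degree $d$ in a chain of order $k$ and degree $\alpha$ has at most $2^{k(k-1)/2+1}d(\alpha+d)^k$ components. This gives the second bound. ∎

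### 3.2. A quasimorphism on three-strand braids

Let

$$
L=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad R=\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad S=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad U=LS^{-1}.
$$

Define the homomorphism $\Psi:B_3\to SL_2(\mathbb Z)$ by $\Psi(\sigma_1)=L$ and $\Psi(\sigma_2)=R^{-1}$.

The group $PSL_2(\mathbb Z)$ is the free product of $\langle S\rangle\cong\mathbb Z/2$ and $\langle U\rangle\cong\mathbb Z/3$. In this group $L=US$ and $R=U^{-1}S$. The letters $U^{\pm1}$ in the reduced word of $\Psi(\beta)$ give a sequence of signs. Following Brooks [17], count occurrences of two patterns in that sequence:

$$
\varphi(\beta)=\#({+}{+}{+}{-})-\#({+}{-}{-}{-}).
$$

Write $\|\cdot\|$ for the largest absolute value of a matrix entry.

**Lemma 3.2.** *For all $\beta,\beta'\in B_3$,*

$$
|\varphi(\beta\beta')-\varphi(\beta)-\varphi(\beta')|\le12,\qquad |\varphi(\beta)|\le\log_2\|\Psi(\beta)\|.
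$$

*Also $\varphi(\beta_0^n)=n$ for $n\ge0$, and $\varphi(\beta)=0$ if $\pm\Psi(\beta)$ is a power of $L$ or of $R$.*

*Proof.* Inversion reverses the sequence and flips its signs, so it exchanges the two patterns.

When two reduced words are multiplied, a final block cancels against its inverse and at most one pair of letters merges. The contributions of the two cancelled blocks are opposite. In each of the three words, at most four positions of a pattern are not contained in a retained or cancelled block. This proves the first inequality.

Up to sign and factors $S$ at either end, $\Psi(\beta)$ is the word in $L,R$ given by its sign sequence. If $({+}{-})$ occurs $k$ times, then $|\varphi(\beta)|\le k$. Since $L$ and $R$ dominate the identity entrywise, the word dominates $(LR)^k$, which has an entry at least $2^k$.

The remaining claims follow by reading off the sign sequences, using $\Psi(\beta_0)=L^4R^2$. ∎

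### 3.3. Braids of trajectories

Three distinct trajectories on $[s,t]$, with distinct abscissas at both endpoints, determine a braid $\beta\in B_3$. Concatenating time intervals multiplies braids, with the later braid on the left. Let $\Theta$ be the sum, over the three pairs, of the total variation of $\arg(X_i-X_j)$.

**Lemma 3.3.** *The following hold.*

1. $|\varphi(\beta)|\le\log_2(162\deg\Phi_s\deg\Phi_t)$.
2. $|\varphi(\beta)|\le4\Theta+72$.
3. *Suppose that $As$ and $At$ are integers, $n=A(t-s)$, and each trajectory stays in one of the stirring discs. Then $\varphi(\beta)=n$ if the three discs are distinct, and $\varphi(\beta)=0$ if exactly two trajectories share a disc.*

*Proof.* (1) Choose two triangles in latent space, each enclosing exactly two of the three latent points, with different pairs. At an endpoint time their images are Jordan curves in the plane punctured at the three particles.

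Number the particles from left to right, and draw a vertical ray downward from each. Crossings of these rays express each curve as a cyclic word in the free generators $g_1,g_2,g_3$ of the fundamental group. Each component of the intersection with one of the three vertical lines contributes at most one letter. The word therefore has length at most $9\deg\Phi$. Its length is even because the curve encloses two particles.

Represent $g_i$ by the involution $y\mapsto e_i-y$ of $\mathbb Z^3$. An even word $g_{i_1}^{\pm1}\cdots g_{i_{2m}}^{\pm1}$ becomes translation by

$$
e_{i_1}-e_{i_2}+\dots-e_{i_{2m}}.
$$

Up to sign, this vector depends only on the free homotopy class. Write the two vectors, in the basis $e_1-e_2,\ e_2-e_3$, as the columns of an integer matrix $Q$. Then $\|Q\|\le9\deg\Phi$. Modulo $2$, each vector is the indicator of the enclosed pair. The pairs differ, so $\det Q$ is odd.

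The free homotopy classes evolve by Artin's action of the braid [18], in which $\sigma_i$ sends $g_i\mapsto g_ig_{i+1}g_i^{-1}$ and $g_{i+1}\mapsto g_i$. On translation vectors this is the substitution $e_i\mapsto2e_i-e_{i+1}$, $e_{i+1}\mapsto e_i$. Its matrix in our basis is $\Psi(\sigma_i)$.

Thus $Q(t)=\Psi(\beta)Q(s)$ up to the signs of the columns. Since $|\det Q(s)|\ge1$, we get $\|\Psi(\beta)\|\le2\|Q(t)\|\|Q(s)\|$. Now apply Lemma 3.2.

(2) The number of crossings in the projection onto an axis, averaged over directions in $[0,\pi)$, is $\Theta/\pi$. Choose a direction with transversal crossings, none at the endpoints, and at most this many in total. Rotating to that direction and back adds at most three crossings at each end. So $\beta$ has word length at most $\Theta/\pi+6$. Use $\varphi(\sigma_i^{\pm1})=0$ and Lemma 3.2.

(3) If the discs are distinct, contracting each to its center gives $\beta=\beta_0^n$.

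If two trajectories share a disc, translate so that this disc is fixed. The pair moves inside it and the third particle moves outside it, so up to homotopy the two motions can be performed one after the other. Suppose the third particle starts and ends to the right of the disc. Then $\beta$ is a product of powers of $\sigma_1$ and $\sigma_2\sigma_1^2\sigma_2$, whose matrices are $L$ and $-L^{-2}$. If it starts and ends to the left, the corresponding matrices are $R^{-1}$ and $-R^2$. In both cases $\varphi(\beta)=0$. ∎

## 4. Theoretical analysis

We prove three lemmas and then the two lower bounds. We use the Sobolev inequality $\|h\|_2\le\|\nabla h\|_1$ and the following consequence of the Hardy–Littlewood–Sobolev inequality:

$$
\int|h_1|\,\big(|\cdot|^{-1}*|h_2|\big)^2\le C\|h_1\|_2\|h_2\|_{4/3}^2\le C\|h_1\|_2\|h_2\|_1\|h_2\|_2.\tag{4.1}
$$

For a Lipschitz vector field $\xi$, integration by parts and symmetrization give

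$$
\int\rho\,(\nabla\log\rho-b[\rho])\cdot\xi=-\int\rho\,\nabla\cdot\xi+\frac M{4\pi}\iint\frac{(\xi(x)-\xi(y))\cdot(x-y)}{|x-y|^2}\rho(x)\rho(y).\tag{4.2}
$$

The first lemma localizes to balls of small mass, as in the $\varepsilon$-regularity theory of Senba and Suzuki [19]. It allows the computed density to collapse elsewhere.

**Lemma 4.1.** *Let $M>0$, and let $\rho_{\rm in}$ give positive mass to each $D_i(0)$. There is $c_1\in(0,1)$, depending only on $M,V,\rho_{\rm in}$, with the following property.*

*Suppose a marching solution has $J\le c_1$, and let $\tau\le T$ satisfy $\tau(1+\mathcal L)\le c_1$. Let $[s,s+h]\subset[0,\tau]$ lie in one window. Then, for each $i$, some trajectory of that window's flow lies in $D_i(At)$ for all $t\in[s+h/2,s+h]$.*

*Proof.* Fix $i$. A small $m_*\in(0,1)$, depending only on $M$, is chosen in Step 2. Choose concentric balls $B_j$ of radii $j\delta$, for $j=1,\dots,5$, such that

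$$
B_5\subset D_i(0),\qquad \int_{B_5}\rho_{\rm in}\le\frac{m_*}2,\qquad m_0:=\int_{B_1}\rho_{\rm in}>0.
$$

Work in coordinates that move with the disc. On $B_5$ the particle velocity is then

$$
e=-\nabla\log\rho+q,\qquad q=b[\rho]+v_0+\epsilon,
$$

in which $A$ no longer appears.

*Step 1: local masses.* Let $\psi\in C_c^2(B_5)$ with $0\le\psi\le1$. Within each window, $\frac d{dt}\int\psi\rho=\int\rho\,e\cdot\nabla\psi$. By (4.2) with $\xi=\nabla\psi$,

$$
\Big|\int\psi\rho(t)-\int\psi\rho_{\rm in}\Big|\le J+C_\psi\big(\tau+\sqrt{\tau\mathcal L}\big)\qquad(t\le\tau).
$$

For small $c_1$ it follows that $\int_{B_4}\rho\le m_*$ and $\int_{B_2}\rho\ge m_0/2$ on $[0,\tau]$.

*Step 2: local kinetic energy.* Let $\zeta_0$ be a smooth cutoff equal to $1$ on $B_3$ and supported in $B_4$. Put

$$
\zeta=\min\{1,2(t-s)/h\}\,\zeta_0,\qquad I=\int\zeta^4\rho|\nabla\log\rho|^2,\qquad Y=\|\zeta^2\rho\|_2.
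$$

The Sobolev and Hölder inequalities give

$$
Y\le I^{1/2}+C,\qquad \|\zeta\rho\|_{4/3}^2\le m_*Y,\qquad \int\zeta\rho^{5/4}\le Y^{1/2}.
$$

Since $\zeta(x)\le\zeta(y)+C|x-y|$, we have $\zeta|b[\rho]|\le\frac M{2\pi}|\cdot|^{-1}*(\zeta\rho)+C$. By (4.1),

$$
\int\zeta^4\rho|b[\rho]|^2\le C_0M^2m_*Y^2+C
$$

with an absolute constant $C_0$. We can therefore choose $m_*$ so that

$$
\int\zeta^4\rho|q|^2\le\frac I{12}+3\ell+C.\tag{4.3}
$$

Let $\eta(\rho)=\rho\log\rho-\rho+1\ge0$. The continuity equation gives

$$
\frac d{dt}\int\zeta^4\eta(\rho)=4\int\zeta^3\partial_t\zeta\,\eta(\rho)+\int\rho\,e\cdot\big(\zeta^4\nabla\log\rho+4\zeta^3\log\rho\,\nabla\zeta\big).
$$

Use Young's inequality, (4.3), $h\le1$, and $\eta(\rho)+\rho\log^2\rho\le C(1+\rho^{5/4})$. This yields

$$
\begin{aligned}
\frac d{dt}\int\zeta^4\eta(\rho)&\le-\frac I2+3\int\zeta^4\rho|q|^2+\frac Ch\int\zeta\big(\eta(\rho)+\rho\log^2\rho\big)\\
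&\le-\frac I4+9\ell+\frac Ch(1+Y^{1/2})\\
&\le-\frac I8+9\ell+Ch^{-4/3}.
\end{aligned}
$$

Since $\zeta$ vanishes at time $s$, integration and (4.3) give

$$
\int_{s+h/2}^{s+h}\int_{B_3}\rho|e|^2\le C(\mathcal L+h^{-1/3}).
$$

*Step 3: a trapped trajectory.* A trajectory that starts in $B_2$ and leaves $B_3$ travels a distance at least $\delta$ inside $B_3$. By the Cauchy–Schwarz and Markov inequalities, this happens during $[s+h/2,s+h]$ with probability at most $C(h\mathcal L+h^{2/3})$. For small $c_1$ this is less than $m_0/2$. By Step 1, some trajectory starts in $B_2$ and stays in $B_3$. ∎

For long times we must also rule out cheap motion at very small scales. This is where the strict inequality $M<8\pi$ is needed. Put

$$
\mathcal D(\rho)=\int\rho\,|\nabla\log\rho-b[\rho]|^2.
$$

**Lemma 4.2.** *If $0<M<8\pi$, every probability density with finite Fisher information $I(\rho)=\int\rho|\nabla\log\rho|^2$ satisfies $\|\rho\|_2^2\le C_M\mathcal D(\rho)$.*

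*Proof.* Take any $\lambda>0$ with $\lambda^2\mathcal D(\rho)\le1$. Fix $\alpha\in(0,\frac12)$ and $a\in\mathbb R^2$, and put $R_j=\alpha\lambda(\alpha/2)^j$. The annuli $\{\alpha R_j\le|x-a|<2R_j\}$ are disjoint, so one with $0\le j<\lceil1/\alpha\rceil$ has mass at most $\alpha$. For this $j$, let $m$ be the mass of $B(a,\alpha R_j)$.

Apply (4.2) to a field $\xi$ that equals $x-a$ on $B(a,R_j)$, vanishes outside $B(a,2R_j)$, satisfies $|\xi|\le2R_j$, and has an absolute Lipschitz bound. The left side is at most $2\alpha$ in absolute value.

On the right, terms involving the annulus are $O(\alpha)$. So are terms with one point in the inner ball and one outside $B(a,2R_j)$. The inner ball contributes $-2m+Mm^2/(4\pi)$. Hence

$$
2m\Big(1-\frac M{8\pi}\Big)\le C\alpha .
$$

Thus every ball of radius $\delta\lambda$ has mass at most $C_M\alpha$, where $\delta>0$ depends only on $\alpha$.

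Tile the plane by squares $Q$ of side $\delta\lambda$, and sum the inequalities

$$
\|\rho\|_{L^2(Q)}^2\le C\big(\|\nabla\rho\|_{L^1(Q)}+(\delta\lambda)^{-1}\|\rho\|_{L^1(Q)}\big)^2.
$$

With Cauchy–Schwarz, this gives $\|\rho\|_2^2\le C_M\alpha I(\rho)+C(\delta\lambda)^{-2}$.

Expanding $\mathcal D$ and using $\nabla\cdot b[\rho]=-M\rho$ gives $I(\rho)\le\mathcal D(\rho)+2M\|\rho\|_2^2$. For small $\alpha$ we conclude that $\|\rho\|_2^2\le C_M\lambda^{-2}$. Take the infimum over admissible $\lambda$. ∎

Now consider the solution (2.3) with $A=1$. For a flow, write

$$
f=\rho-\rho_*,\qquad e=w-u,\qquad G=\nabla\log(\rho/\rho_*)-b[f],
$$

$$
\Gamma=\int\rho|G|^2,\qquad Z=\int\rho|e|^2+\Gamma+\|f\|_1^2.
$$

Then $\epsilon=e+G$. Let $H(t)=\int\rho\log(\rho/\rho_*)$ be the KL error.

**Lemma 4.3.** *Let $0<M<8\pi$. Every tame flow on $[t_0,t_1]$ satisfies $\|\rho\|_2^2\le C(1+Z)$ and*

$$
\int_{t_0}^{t_1}Z\,dt\le C\Big(1+H(t_0)+\mathcal L+\int_{t_0}^{t_1}\|f\|_1^2\,dt\Big),
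$$

*where $C$ depends only on $M,u,\rho_*$. There is $M_0=M_0(u,\rho_*)>0$ such that the last integral can be omitted when $M\le M_0$.*

*Proof.* We have $G=\nabla\log\rho-b[\rho]-v_0$ and $-v_0\cdot x\ge|x|^2-C$. Taking $\xi=x$ in (4.2) gives $\int\rho|x|^2\le C(1+\Gamma)$. Hence $\mathcal D(\rho)\le C(1+\Gamma)$, and Lemma 4.2 gives the first claim.

For the second claim we use the modulated free energy [20, 5, 1],

$$
\mathcal E=H+\frac M2\iint\mathcal K(x-y)f(x)f(y).
$$

The double integral equals $-\|\nabla\mathcal K*f\|_2^2$, so $\mathcal E\le H$. (The error estimate in [1] takes this term to be nonnegative. We do not use that estimate.)

For a lower bound, note that $-\log\rho_*-M\mathcal K*\rho_*\ge|x|^2/2-C$. Therefore

$$
\mathcal E\ge\int\rho\log\rho+\frac M{4\pi}\iint\log|x-y|\,\rho(x)\rho(y)+\frac12\int\rho|x|^2-C\ge-C.
$$

The last step combines $\int\rho\log\rho+\frac12\int\rho|x|^2\ge-\log2\pi$ with the logarithmic Hardy–Littlewood–Sobolev inequality [21],

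$$
\int\rho\log\rho+2\iint\log|x-y|\,\rho(x)\rho(y)\ge-1-\log\pi .
$$

The densities $\rho$ and $\rho_*$ are transported by $u+e$ and $u$, so

$$
\mathcal E'=\int\rho\,e\cdot G+\frac M2\iint(u(x)-u(y))\cdot\nabla\mathcal K(x-y)f(x)f(y).
$$

Tameness removes the cutoff terms at infinity in the entropy calculation, and (4.1) makes the interaction terms absolutely integrable. Substituting $e=\epsilon-G$ and integrating gives

$$
\int\Gamma\,dt\le C+2H(t_0)+\mathcal L+\frac{M\Lambda}{2\pi}\int\|f\|_1^2\,dt.\tag{4.4}
$$

Since $\int\rho|e|^2\le2\ell+2\Gamma$, the second claim follows.

Finally, let $I_*=\int\rho|\nabla\log(\rho/\rho_*)|^2$. The density $\rho_*$ is uniformly comparable to $\gamma$, so it satisfies a logarithmic Sobolev inequality $H\le CI_*$. The weighted Pinsker inequality [22] gives $\|(1+|x|)f\|_1^2\le CH$. From

$$
\nabla f=\rho\nabla\log(\rho/\rho_*)+f\nabla\log\rho_*
$$

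we then get $\|f\|_2^2\le CI_*$. These constants do not depend on $M$.

By (4.1) and $\|f\|_1\le2$,

$$
\int\rho|b[f]|^2\le CM^2(1+\|f\|_2)\|f\|_1\|f\|_2\le CM^2I_*.
$$

For small $M$ this gives $I_*\le4\Gamma$, and hence $\|f\|_1^2\le C\Gamma$. The last term of (4.4) is then absorbed on the left. ∎

We can now prove the main results.

**Theorem 4.4 (strong stirring).** *Let $M>0$, let $v$ be as in (2.2), and let $\rho_{\rm in}$ give positive mass to each $D_i(0)$. There is $c>0$, depending only on $M,V,\rho_{\rm in}$, such that for all $A,T>0$ every marching solution with $J\le c$ satisfies*

$$
\mathcal C\ge cA\min\Big\{T,\frac1{1+\mathcal L}\Big\}.
$$

*Proof.* Put $\tau=\min\{T,c_1/(1+\mathcal L)\}$. Let $h_k$ be the length of the intersection of the $k$th window with $[0,\tau]$. If $h_k>0$, Lemma 4.1 gives three trajectories, one in each disc, on the second half of this intersection. That half contains at least $Ah_k/2-2$ complete periods. By Lemma 3.3(1) and (3),

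$$
Ah_k\le C\Big(1+\sup_t\log\deg\Phi_t^k\Big).
$$

Sum over $k$. ∎

The theorem covers the mass $16\pi$ and the uniform initial density on the unit disc used in [1], with their shear replaced by a stirring field and $v_0=0$. The proof uses only that $\nabla\mathcal K$ is odd and bounded by a multiple of $1/|x|$. It therefore also applies to regularized kernels with these properties.

**Theorem 4.5 (long times).** *Let $0<M<8\pi$ and $A=1$, and take $\rho_*,v_0$ from (2.3) with $\kappa\le1/(9+324\Lambda)$. There is $c>0$, depending only on $M,u,\rho_*$, such that every tame flow on $[t_0,t_1]$ satisfies*

$$
1+H(t_0)+\mathcal L+\int_{t_0}^{t_1}\|\rho-\rho_*\|_1^2\,dt+\log\big(\deg\Phi_{k_0}\deg\Phi_{k_1}\big)\ge c\,(k_1-k_0)\tag{4.5}
$$

*for all integers $t_0\le k_0\le k_1\le t_1$. If $M\le M_0$, the integral can be omitted.*

*Proof.* We may assume $k_1-k_0\ge765$. Divide $[k_0,k_1]$ into blocks whose integer lengths lie between $765$ and $1530$. Take three independent random trajectories. Almost surely their abscissas are distinct at all integer times.

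Fix a block of length $n$, and put $\delta=\int_{\rm block}(Z^{1/2}+Z)\,dt$. The velocity error contributes to $\Theta$ at most

$$
\Theta_e=\int_{\rm block}\sum_{i<j}\frac{|e(X_i)|+|e(X_j)|}{|X_i-X_j|}\,dt.
$$

By Cauchy–Schwarz, (4.1) and Lemma 4.3,

$$
\mathbb E\,\Theta_e\le C\int_{\rm block}\Big(\int\rho|e|^2\Big)^{1/2}\|\rho\|_2\,dt\le C\delta.
$$

Let $p_i$ be the probability that a trajectory stays in $D_i$ throughout the block. It does so if it lies in $B(a_i(t),r/2)$ at some time $t$ and $\int_{\rm block}|e(X)|\,dt<r/2$. Use Markov's inequality and average over $t$. This gives

$$
p_i\ge\frac13-\chi,\qquad \chi:=\frac\kappa3+C\delta.
$$

Lemma 3.3 describes the braid of the block in four cases.

- The trajectories stay in three distinct discs. This has probability $6p_1p_2p_3\ge\frac29-2\chi$, and $\varphi=n$.
- They stay in discs and exactly two share one. Then $\varphi=0$.
- They all stay in the same disc. Then $u$ does not contribute to $\Theta$, so $\varphi\ge-4\Theta_e-72$.
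- Some trajectory does not stay in a disc. This has probability at most $9\chi$, and $\varphi\ge-12\Lambda n-4\Theta_e-72$.

By the choice of $\kappa$ and the bounds on $n$,

$$
\mathbb E\,\varphi\ge n\Big(\frac29-(2+108\Lambda)\chi\Big)-72-C\delta\ge\frac n9-72-C\delta\ge13-C\delta .
$$

Multiplying the braids of the blocks loses at most $12$ per block, by Lemma 3.2. Applying Lemma 3.3(1) to the whole interval gives

$$
\log_2\big(162\deg\Phi_{k_0}\deg\Phi_{k_1}\big)\ge\frac{k_1-k_0}{1530}-C\int_{k_0}^{k_1}(Z^{1/2}+Z)\,dt\ge\frac{k_1-k_0}{3060}-C\int_{k_0}^{k_1}Z\,dt.
$$

Lemma 4.3 completes the proof. ∎

**Corollary 4.6.** *Consider a marching solution whose $k$th flow is given by networks of size $P_k$. Assume one of the following.*

*(a) The hypotheses of Theorem 4.4 hold. Put $K=A\min\{T,(1+\mathcal L)^{-1}\}$.*

*(b) The setting is that of Theorem 4.5, each flow is tame and starts with KL error at most $1$, and $\mathcal L+\int_0^T\|\rho-\rho_*\|_1^2\,dt\le c'T$ for a sufficiently small constant $c'>0$. For $M\le M_0$, the condition $\mathcal L\le c'T$ suffices in place of this last one. Put $K=T$.*

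*Then $\sum_kP_k\ge cK$ for spline networks, and $\sum_kP_k^2\ge cK$ for logistic networks. In particular, KRnets of size $P$ need at least $cK/P^2$ windows, however the windows are chosen.*

*Proof.* In case (a), Theorem 4.4 gives $\mathcal C\ge cK$. In case (b), apply (4.5) between the first and last integers of each window. This omits at most two units of time per window, so summing gives $\mathcal C\ge cT$. Now apply Lemma 3.1. ∎

## 5. Test problems

### 5.1. Test problem 1: exact solutions of linear size

**Proposition 5.1.** *There is a stirring field $u$ for which the flow of $Au(x,At)$ on $[0,T]$ is a spline network, with $p=5$, made of additive coupling layers and of size $O(1+AT)$. For the problem (2.3), with any $M$ and $\kappa$, this flow has zero loss and zero error.*

*Proof.* Let $a_2$ travel along the boundaries of the unit squares centered at $a_1$ and $a_3$, so as to trace $\beta_0$. Divide its path into horizontal and vertical steps of length $r$. We describe a horizontal step, with the origin placed at its starting point.

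Choose $C^4$ splines $f,g$ of degree $5$ such that:

- $0\le g\le4r$, with $g=4r$ on $[-2r,2r]$ and $g=0$ outside $[-3r,3r]$;
- $0\le f\le1$, with $f=1$ on $[3r,5r]$ and $f=0$ outside $[2r,6r]$.

For $|\sigma|\le r$, define the coupling layers

$$
\mathsf V(x,y)=(x,\,y+g(x)),\qquad \mathsf H_\sigma(x,y)=(x+\sigma f(y),\,y).
$$

The map $\mathsf V^{-1}\mathsf H_\sigma\mathsf V\mathsf H_\sigma^{-1}$ preserves area and is the identity for $\sigma=0$. It translates $B(0,r)$ by $(\sigma,0)$. It is the identity outside $[-4r,4r]\times[-2r,6r]$, so it fixes the other two discs. Vertical steps are obtained by exchanging the coordinates.

Give the steps consecutive equal time slots. In each slot, let $\sigma$ pass from $0$ to $\pm r$ along a $C^4$ spline that is constant outside the slot. Let $F_s$ be the composition of all the steps, with later steps applied last.

Its velocity $u=\partial_sF_s\circ F_s^{-1}$ is that of the current step, so it is a stirring field. Each step uses a bounded number of gates. Hence $F_{At}$ has size $O(1+AT)$ on $[0,T]$. With prior $\rho_*(\cdot,0)$, it is the exact flow described after (2.3). ∎

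Restarting after each period also gives zero loss and zero jumps, using $\lceil AT\rceil$ networks of fixed size. Thus, for spline networks, Corollary 4.6 has the optimal order in both total size and number of windows. This holds as $A\to\infty$ with $T$ fixed and the loss bounded, and as $T\to\infty$.

For $\kappa=1$ the solution (2.3) is stationary and independent of $A$. The identity map, with this density as prior, has zero error and zero Eulerian residual. Nevertheless, by Theorem 4.4, networks of bounded total size with small total jump have Lagrangian loss at least $cA$ for large $A$.

### 5.2. Test problem 2: untangling at the critical mass

At $M=8\pi$, attraction and diffusion can balance at arbitrarily small scales. Rearranging particles inside such an aggregate costs almost nothing.

**Theorem 5.2.** *Let $M=8\pi$ and $A=1$, and take any stirring field and any solution (2.3). There is $C$ such that for every integer $n\ge2$ there is a tame flow of period $n+5$, with $\Phi_0=\mathrm{id}$ and prior $\rho_*(\cdot,0)$, that satisfies*

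$$
\mathcal L+\int_0^{n+5}\|\rho-\rho_*\|_1^2\,dt\le C
$$

*over one period. Consequently (4.5) fails at $M=8\pi$ for every $c>0$.*

*Proof.* *Step 1: a contracting family.* For $0<\lambda\le1$, define the radial diffeomorphism $S_\lambda$ by

$$
e^{|S_\lambda x|^2}-1=\lambda^2\big(e^{|x|^2}-1\big).
$$

It is smoothly conjugate to multiplication by $\lambda$, so $DS_\lambda=O(\lambda)$ on compact sets.

Write $s=|x|$ and $y=e^{s^2}-1$. The density $\rho_\lambda=(S_\lambda)_\#\gamma$ and its mass $m$ inside radius $s$ are

$$
\rho_\lambda=\frac{\lambda^2e^{s^2}}{\pi(\lambda^2+y)^2},\qquad m=\frac y{\lambda^2+y}.
$$

Its second moment is at most that of $\gamma$, which is $1$.

Since $M=8\pi$, the radial component of $b[\rho_\lambda]$ is $-4m/s$. The radial component of $\nabla\log\rho_\lambda-b[\rho_\lambda]$ is therefore

$$
2s-\frac{4(s^2e^{s^2}-y)}{s(\lambda^2+y)}.
$$

Because $0\le s^2e^{s^2}-y\le s^2y$, this lies in $[-2s,2s]$. Hence

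$$
\mathcal D(\rho_\lambda)\le4\qquad(0<\lambda\le1).\tag{5.1}
$$

A particle at radius $s$ moves at the rate $\partial_\lambda s=(1-e^{-s^2})/(\lambda s)$. Using $1-e^{-s^2}\le s^2$ and $dm=\lambda^2(\lambda^2+y)^{-2}dy$, we get

$$
\int|\partial_\lambda S_\lambda|^2\gamma\le\int_0^\infty\frac{y\,dy}{(1+y)(\lambda^2+y)^2}\le C(1+|\log\lambda|).\tag{5.2}
$$

*Step 2: the periodic flow.* Let $F_s$ be the flow of $u$, where $s$ now denotes time. The difference $\rho_*(\cdot,s)-\gamma$ has mean zero and is supported in a fixed ball. Moser's construction [23] gives diffeomorphisms $\Pi_{s,\tau}$, for $0\le\tau\le1$, that push $\rho_*(\cdot,s)$ to $(1-\tau)\rho_*(\cdot,s)+\tau\gamma$. They are $C^2$ in all variables, are $1$-periodic in $s$, equal the identity outside a fixed ball, and satisfy $\Pi_{s,0}=\mathrm{id}$.

On $[0,n]$ put $\Phi_t=F_{\sigma(t)}$. Here $\sigma:[0,n]\to[0,n]$ is smooth, fixes both endpoints and is flat there, equals $t$ on $[1,n-1]$, and has derivative bounded independently of $n$.

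Continue with five stages of unit length. In each, the parameter varies by a fixed smooth monotone step function that is flat at both ends.

1. $\Pi_{0,\tau}\circ F_n$, with $\tau$ from $0$ to $1$.
2. $S_\lambda\circ\Pi_{0,1}\circ F_n$, with $\lambda$ from $1$ to $\lambda_0$.
3. $S_{\lambda_0}\circ\Pi_{s,1}\circ F_s$, with $s$ from $n$ to $0$.
4. $S_\lambda\circ\Pi_{0,1}$, with $\lambda$ from $\lambda_0$ to $1$.
5. $\Pi_{0,\tau}$, with $\tau$ from $1$ to $0$.

This ends at the identity and extends periodically. The flow is tame, since its velocity is bounded and its densities have the explicit Gaussian tails above.

*Step 3: the cost.* The loss and the error vanish on $[1,n-1]$. On the remaining seven units of time, the error is at most $2$, and

$$
\ell\le3\int\rho|w|^2+3\int\rho|v|^2+3\mathcal D(\rho).
$$

The last two terms are bounded independently of $n$ and $\lambda_0$, by (5.1) and the bound on second moments. It remains to bound the kinetic energy.

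It is bounded on $[0,1]$ and $[n-1,n]$. Since $F_n$ preserves the prior, the densities and velocities in stages 1, 2, 4 and 5 do not involve $F_n$. Stages 1 and 5 therefore have fixed costs. By (5.2), stages 2 and 4 cost at most

$$
C\int_0^1(1+|\log\lambda|)\,d\lambda<\infty.
$$

In stage 3 the density is constantly $\rho_{\lambda_0}$, and the maps $\Pi_{s,1}\circ F_s$ are supported in a fixed ball. Thus $|w|\le C_n\lambda_0$ for some $C_n\ge1$. Choose $\lambda_0=1/C_n$. This proves the stated bound.

Finally, take $T=j(n+5)$. Then $\Phi_0=\Phi_T=\mathrm{id}$ and $H(0)=0$, so the left side of (4.5) is at most $1+Cj$. For large $n$ this is less than $cT$. ∎

## 6. Conclusion

An invertible network trained with the Lagrangian loss must follow the braiding of the particles as well as their density. For the planar stirring fields considered here, and under the accuracy conditions of Corollary 4.6, this forces a total complexity linear in the stirring rate at every mass. For the periodic solution (2.3) it also forces a complexity linear in time below $8\pi$. Adaptive windows and unbounded weights do not remove this cost. At $8\pi$, the long-time inequality fails because particles can be rearranged inside a small aggregate.

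Several questions remain open. For a single tanh or Swish KRnet, we obtain only size $c\sqrt A$ or $c\sqrt T$, and our matching upper bound uses splines. Theorem 5.2 constructs a periodic flow but does not estimate the size of a network representing it. We do not decide the long-time problem for $M>8\pi$. Steady flows, such as the shear tested in [1], and three-dimensional flows are outside the scope of the argument.

## References

1. Y. Feng, M. K. Ng and Z. Zhang, *A DeepLagrangian method for learning and generating aggregation patterns in multi-dimensional Keller-Segel chemotaxis systems*, arXiv:2510.14297.
2. A. Kiselev and X. Xu, *Suppression of chemotactic explosion by mixing*, Arch. Ration. Mech. Anal. 222 (2016).
3. N. Boffi and E. Vanden-Eijnden, *Probability flow solution of the Fokker–Planck equation*, Mach. Learn. Sci. Technol. 4 (2023).
4. L. Li, S. Hurault and J. Solomon, *Self-consistent velocity matching of probability flows*, NeurIPS 2023.
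5. Z. Shen and Z. Wang, *Entropy-dissipation informed neural network for McKean–Vlasov type PDEs*, NeurIPS 2023.
6. M. Telgarsky, *Benefits of depth in neural networks*, COLT 2016.
7. K. Bu, Y. Zhang and Q. Luo, *Depth-width trade-offs for neural networks via topological entropy*, arXiv:2010.07587.
8. F. Koehler, V. Mehta and A. Risteski, *Representational aspects of depth and conditioning in normalizing flows*, arXiv:2010.01155.
9. P. Boyland, H. Aref and M. Stremler, *Topological fluid mechanics of stirring*, J. Fluid Mech. 403 (2000).
10. J.-L. Thiffeault, *Braids of entangled particle trajectories*, Chaos 20 (2010).
11. J.-M. Gambaudo and É. Ghys, *Commutators and diffeomorphisms of surfaces*, Ergodic Theory Dynam. Systems 24 (2004).
12. J.-M. Gambaudo and M. Lagrange, *Topological lower bounds on the distance between area preserving diffeomorphisms*, Bol. Soc. Brasil. Mat. 31 (2000).
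13. M. Brandenbursky and M. Marcinkowski, *Entropy and quasimorphisms*, arXiv:1707.06020.
14. T. Ishida, *Quasi-morphisms on the group of area-preserving diffeomorphisms of the 2-disk via braid groups*, Proc. Amer. Math. Soc. Ser. B 1 (2014).
15. M. Alves, M. Meiwes and B. Sohn, *Robustness of topological entropy under small area deformations*, arXiv:2608.31132.
16. A. Gabrielov and N. Vorobjov, *Complexity of computations with Pfaffian and Noetherian functions*, in Normal Forms, Bifurcations and Finiteness Problems in Differential Equations, Kluwer, 2004.
17. R. Brooks, *Some remarks on bounded cohomology*, Ann. of Math. Stud. 97 (1981).
18. J. Birman, *Braids, Links, and Mapping Class Groups*, Princeton University Press, 1974.
19. T. Senba and T. Suzuki, *Chemotactic collapse in a parabolic-elliptic system of mathematical biology*, Adv. Differential Equations 6 (2001).
20. D. Bresch, P.-E. Jabin and Z. Wang, *Mean-field limit and quantitative estimates with singular attractive kernels*, arXiv:2011.08022.
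21. E. Carlen and M. Loss, *Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$*, Geom. Funct. Anal. 2 (1992).
22. F. Bolley and C. Villani, *Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities*, Ann. Fac. Sci. Toulouse Math. 14 (2005).
23. J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965).
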